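\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{model}{Problem Formulation}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\hb}{\bar h}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SR}{\operatorname{SR}}

\title{A Multi-Terminal Outer Bound for External Codes \\ in Multiple Unicast Networks}
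\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiple unicast problem in a network whose linear network code, over a finite field of characteristic $p$, cannot be changed. We extend the outer bound of Kschischang, Manganiello, Ravagnani, and Savary from one terminal to any number of terminals. The new bound allows the blocks of the transfer matrix to be rescaled by nonzero elements of $\F_p$ before a rank is computed. The cost is a factor that, for fixed $p$, is polylogarithmic in the number of terminals. In particular, if $n$ users with scalar inputs and outputs have a transfer matrix over $\F_p$ with no zero entry, then every external code, linear or not, has sum rate at most $(1+\log_2 n)^{e_p}$, where $e_p$ depends only on $p$. The earlier bound gives $n/2$, and over every non-prime field some channel of this kind attains $n/2$.
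\end{abstract}

\section{Introduction}

When the intermediate nodes of a network apply fixed linear operations, the source-terminal pairs can only choose their \textit{external codes}, and each pair sees the others as interference. Kschischang, Manganiello, Ravagnani, and Savary~\cite{KMRS} formalized this situation as a \textit{linear multiple unicast channel}. Their main result is an outer bound for the achievable rate region, obtained by estimating the interference at a single terminal. That bound always allows every user half of its interference-free rate. This is the rate that interference alignment delivers over generic time-varying wireless channels~\cite{CJ}, so it is natural to ask whether an outer bound can go far below it.

With two users and vanishing error probability, the capacity region follows from~\cite{EGC} and is expressed through ranks in~\cite{XZGH}. For three users, alignment schemes over extension fields appear in~\cite{KJ,HC}. Sun~\cite{Sun} determines the interference sum capacity of generic symmetric many-to-one channels as the field grows, with nonlinear codes that also work over prime fields. On the converse side, Etkin and Ordentlich~\cite{EO} used sumset inequalities to show that real Gaussian channels with $n\ge3$ users and nonzero rational gains have fewer than $n/2$ degrees of freedom. Their bound remains linear in $n$.

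This paper considers a fixed field and many users. The basic test case is an $n\times n$ transfer matrix over $\F_p$ with no zero entry. Linear codes then have sum rate at most~$1$, but nonlinear codes can do much better. For $p\ge5$, we know of no earlier bound that is sublinear in $n$ and holds for all such matrices and all codes.

We make three contributions. (1) We prove an outer bound for every linear multiple unicast channel that involves any number of terminals and whose one-terminal case is exactly the bound of~\cite{KMRS} (Theorem~\ref{t:main}). (2) In the test case, we lower the bound on the sum rate from $n/2$ to
\[
\min\left\{(1+\log_2 n)^{e_p},\ \sqrt{2pn}\right\},
\]
which is an improvement as soon as $n>8p$. The exponent $e_p$ depends only on $p$; it is large, and we do not optimize it. (3) We show that the dependence on the field is necessary: the sum rate $n/2$ occurs over every non-prime field, and a sum rate of order $n$ occurs over large prime fields when $n\le p^{1-\varepsilon}$.

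The main tool is a lower bound for the entropy of a sum of independent signals (Theorem~\ref{t:sat}). Its proof uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2}, as well as their $p\times p$ array argument, to which we add a dual version. The idea of passing to sums and fibers until a doubling ratio stops improving is used by Cohen and Zakharov~\cite{CZ}, whose theorem on moderate doubling in $\F_2^d$ is close in spirit to Lemma~\ref{l:round}. We organize that iteration as in Ar{\i}kan's polarization~\cite{Ar}. The last step is modeled on the theorem of Alon, Linial, and Meshulam on additive bases~\cite{ALM}.

Section~\ref{s:model} recalls the model and the known bound. Section~\ref{s:sums} studies the entropy of sums. Section~\ref{s:outer} contains the new outer bound and two examples, and Section~\ref{s:field} explains the role of the prime field.

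\section{Channel Model and Problem Formulation}\label{s:model}

In the sequel $p$ is a prime, $q$ is a power of $p$, and $[n]=\{1,\dots,n\}$. Vectors are rows. Random variables take finitely many values, and $\HH$ and $\II$ denote entropy and mutual information. The next two definitions are from~\cite{KMRS}.

\begin{definition}
A \textbf{$q$-ary linear multiple unicast channel} (\textbf{$q$-LMUC}) is a tuple $\mL=(n,\pmb s,\pmb t,F)$, where $F=(F_{i,j})_{i,j\in[n]}$ is a block matrix with $F_{i,j}\in\F_q^{s_i\times t_j}$. In $m$ channel uses, source $i$ emits $x_i\in\F_{q^m}^{s_i}$ and terminal $j$ receives $\sum_i x_iF_{i,j}$.
\end{definition}

\begin{definition}
An \textbf{$m$-code} is a product $C=C_1\times\dots\times C_n$ of non-empty sets $C_i\subseteq\F_{q^m}^{s_i}$. Its \textbf{rate} is the vector $\alpha$ with $\alpha_i=\log_{q^m}|C_i|$. The code is \textbf{unambiguous} if, for inputs in $C$ and for every $j$, the vector received by terminal $j$ determines $x_j$. The \textbf{achievable rate region} $\calR(\mL)$ is the closure of the set of rates of unambiguous $m$-codes, $m\ge1$.
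\end{definition}

We write $\SR(\mL)$ for the maximum of $\alpha_1+\dots+\alpha_n$ over $\calR(\mL)$. For $I,J\subseteq[n]$, the matrix $F_{I,J}$ consists of the blocks indexed by $I\times J$, and $F_{I,j}=F_{I,\{j\}}$. We call $\mL$ \textbf{scalar} if $s_i=t_i=1$ for all $i$. A scalar LMUC is \textbf{fully connected} if $F$ has no zero entry.

The main theorem of~\cite[Section~4]{KMRS} states that every $\alpha\in\calR(\mL)$ satisfies
\begin{equation}\label{e:old}
\sum_{i\in I}\alpha_i\le \rank F_{I,j}-\rank F_{I\setminus\{j\},j}+\sum_{k\in I\setminus\{j\}}s_k
\qquad\text{for all } j\in I\subseteq[n].
\end{equation}

\begin{remark}\label{r:half}
The right-hand side of~\eqref{e:old} is at least $\sum_{k\in I\setminus\{j\}}s_k$, and it is also at least $\rank F_{j,j}$. Averaging these two estimates shows that the point with $\alpha_i=\frac12\rank F_{i,i}$ satisfies all the inequalities~\eqref{e:old}, for every LMUC.
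\end{remark}

\begin{example}\label{ex:half}
For a fully connected scalar LMUC with $n\ge2$, inequality~\eqref{e:old} gives $\alpha_i+\alpha_j\le1$ for $i\ne j$. Hence $\SR(\mL)\le n/2$, and by Remark~\ref{r:half} nothing better follows from~\eqref{e:old}. The cut-set bounds $\sum_{i\in I}\alpha_i\le\rank F_{I,I}$ need not help. For instance, if $p$ is odd and $F$ has $2$ on the diagonal and $1$ elsewhere, then $\rank F_{I,I}\ge|I|/2$ for all $I$.
\end{example}

\begin{model}
Multiplying the blocks of $F$ by elements of $\F_p^*$ can change its rank from $1$ to $n$. This has no effect on $\F_p$-linear codes, since subspaces are invariant under scalars. We ask how much arbitrary codes can gain from such a change.
\end{model}

\section{Sums of Independent Signals and Their Entropy}\label{s:sums}

In this section we show that a sum of independent signals is almost uniform as soon as the signals have enough total entropy in every quotient space. This is Theorem~\ref{t:sat}, the only result of the section that is needed later.

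Let $G$ be an $\F_p$-space of finite dimension $d\ge1$. Entropies are taken to base $p$. The constants $b_0,b_1,b_2,b_3\ge1$ depend only on $p$. The letter $L$ denotes a real number with $L\ge2$, so any constant depending on $p$ can be absorbed into a power of $L$.

\begin{definition}
An \textbf{ensemble} $A=(A\mid\omega)$ is a $G$-valued random variable together with a jointly distributed variable $\omega$, its \textbf{side information}. We write $A_\omega$ for $A$ conditioned on a value of $\omega$. In a sum of ensembles, the summands are taken to be independent and their side information is pooled. We put
\begin{gather*}
h(A)=\HH(A\mid\omega),\qquad \hb(A)=d-h(A),\\
\delta(X;A)=h(X+A)-h(A),\qquad \delta^*(X;A)=\max_{c\in\F_p}\delta(cX;A).
\end{gather*}
\end{definition}

In the proofs of this section, all entropies are tacitly conditioned on the side information of the ensembles involved. We identify a subspace $W\le G$ with a uniform variable on $W$, and we write $X/W$ for the image of $X$ in $G/W$. Thus
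\[
\delta(X;W)=h(X/W),\qquad \delta(W;X)=\dim W+h(X/W)-h(X).
\]
The following inequalities are standard.

\begin{lemma}\label{l:basic}
For all ensembles $X,A,B$ we have:
\begin{enumerate}
\item[(1)] $0\le\delta(X;A+B)\le\delta(X;A)$;
\item[(2)] $\delta(X+B;A)\le\delta(X;A)+\delta(B;A)$;
\item[(3)] $\delta(X;A)\le\delta(X;B)+\delta(B;A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta(X;A)=\II(X;X+A)$, part (1) is data processing. The other parts follow from (1) and from $\delta(X;A)\le\delta(X+B;A)=\delta(X;A+B)+\delta(B;A)$.
\end{proof}

\begin{definition}\label{d:desc}
Let $\vec A=(A_1,\dots,A_N)$ consist of independent copies of an ensemble $A$. Let $\ell,\ell_1,\dots,\ell_r$ be linear forms on $\F_p^N$, with $r\ge0$ and $\ell\notin\langle\ell_1,\dots,\ell_r\rangle$. The ensemble
\[
B=\big(\ell(\vec A)\mid\ell_1(\vec A),\dots,\ell_r(\vec A)\big),
\]
which also retains the side information of all the copies, is an \textbf{$N$-descendant} of $A$.
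\end{definition}

The condition on $\ell$ says that some $v\in\F_p^N$ has $\ell(v)=1$ and $\ell_1(v)=\dots=\ell_r(v)=0$. Taking the tensor product of two such vectors shows that an $N'$-descendant of an $N$-descendant is an $NN'$-descendant.

\begin{lemma}\label{l:desc}
Let $B$ be as in Definition~\ref{d:desc} and let $X$ be an ensemble. If $v\in\F_p^N$ satisfies $\ell_1(v)=\dots=\ell_r(v)=0$, then
\begin{equation}\label{e:shift}
\delta(\ell(v)X;B)\le\sum_{k=1}^N\delta(v_kX;A).
\end{equation}
Moreover, $\delta(X;B)\le N\delta^*(X;A)$ and $\delta(B;X)\le N\delta^*(A;X)$.
\end{lemma}

\begin{proof}
The tuple $\vec A+vX=(A_k+v_kX)_k$ determines $\ell(\vec A)+\ell(v)X$ and every $\ell_i(\vec A)$. Hence the left-hand side of~\eqref{e:shift} is at most $\II(X;\vec A+vX)=\HH(\vec A+vX)-Nh(A)$. Subadditivity of entropy gives~\eqref{e:shift}, and choosing $\ell(v)=1$ gives the second inequality. For the last one, use $h(B+X)\le h(\ell(\vec A)+X)$ and Lemma~\ref{l:basic}(2).
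\end{proof}

\begin{notation}
We use the two $k$-descendants
\[
\Sigma_kA=A_1+\dots+A_k,\qquad \Pi_kA=(A_1\mid A_2-A_1,\dots,A_k-A_1).
\]
The pair $(\mu,\Gamma)$ stands for either $(h,\Sigma)$ or $(\hb,\Pi)$, and statements about it cover both cases. Note that $\Gamma_l\Gamma_kA=\Gamma_{kl}A$. Given $A$, we put $\phi(0)=0$, $\phi(k)=\mu(\Gamma_kA)$, and
\[
\sigma(A)=p\,\mu(A)-\mu(\Gamma_pA).
\]
\end{notation}

\begin{lemma}\label{l:phi}
The following hold for every ensemble $A$.
\begin{enumerate}
\item[(1)] The function $\phi$ is nondecreasing, concave, and at most $d$.
\item[(2)] $2\phi(p)-\phi(2p)\ge\sigma(A)/p\ge0$.
\item[(3)] If $\mu(A)\ge2^{-L}d$, then $2\phi(k)-\phi(2k)\ge k\mu(A)/(2L)$ for some $k\ge1$.
\item[(4)] If $\mu=\hb$ and $B,B'$ are independent copies of $\Pi_kA$, then $\hb(B-B')=2\phi(k)-\phi(2k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu=h$ the increments of $\phi$ are $\delta(A;\Sigma_kA)$, and Lemma~\ref{l:basic}(1) applies. For $\mu=\hb$, let $U$ be uniform on $G$ and independent of everything else. Since $U+A_1$ is independent of $\vec A$, we have $\phi(k)=\II(U;U+A_1,\dots,U+A_k)$. The increments are $\HH(U+A_{k+1}\mid U+A_1,\dots,U+A_k)-h(A)$, which are nonnegative and nonincreasing. This proves (1).

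Concavity gives $\phi(2p)-\phi(p+1)\le\phi(p)-\phi(1)$ and $\phi(p+1)-\phi(p)\le\phi(p)/p\le\phi(1)$, which yield (2).

For (3), the sequence $\phi(2^i)/2^i$ starts at $\mu(A)$ and is at most $\mu(A)/2$ at $i=\lceil L\rceil+1\le2L$. In one of these steps it drops by at least $\mu(A)/(4L)$. Take the corresponding $k=2^i$.

Part (4) is the chain rule $h(B-B')+h(\Pi_2B)=2h(B)$.
\end{proof}

We will use the entropy form of the polynomial Freiman--Ruzsa theorem. For $G$-valued random variables $X,Y$, let $\mathrm d[X;Y]=\HH(X'-Y')-\frac12\HH(X)-\frac12\HH(Y)$, where $X',Y'$ are independent copies of $X,Y$.

\begin{theorem}[Gowers, Green, Manners, and Tao~\cite{GGMT2}]\label{t:pfr}
There is a constant $b_0$, depending only on $p$, such that for all $G$-valued random variables $X,Y$ some subspace $W\le G$ satisfies $\mathrm d[X;W]\le b_0\,\mathrm d[X;Y]$.
\end{theorem}

Observe that $2\,\mathrm d[X;W]=\delta(X;W)+\delta(W;X)$. For an ensemble $B=(B\mid\omega)$ we define
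\[
\dist(B)=\mathbb E_\omega\min_{W\le G}\big(\delta(B_\omega;W)+\delta(W;B_\omega)\big).
\]
The next lemma says that either a descendant of $A$ is close to a subspace, or splitting $A$ increases the average value of $\sigma$.

\begin{lemma}\label{l:split}
Every ensemble $A$ has $p$-descendants $A^1,\dots,A^p$ and a $p^2$-descendant $B$ such that, for some $\gamma\ge0$,
\begin{align}
\sum_{u=1}^p\mu(A^u)&=p\,\mu(A), & \sum_{u=1}^p\sigma(A^u)&\ge p\,\sigma(A)+\gamma,\label{e:split1}\\
\mu(B)&\ge\sigma(A)/p-\gamma, & \dist(B)&\le6b_0\gamma.\label{e:split2}
\end{align}
\end{lemma}

\begin{proof}
We will choose a basis $\ell_1,\dots,\ell_p$ of the linear forms in $p$ variables, and let $A^u$ be the descendant given by $\ell_u$ conditioned on $\ell_1,\dots,\ell_{u-1}$. The equality in~\eqref{e:split1} is then the chain rule.

Let $\vec A=(A_{ij})_{i,j\in\F_p}$ be an array of independent copies of $A$, and let $Y_{iu}$ be the value of $\ell_u$ on row $i$. In each of the two cases we define linear functions $a,b,\Omega$ of the array, with $a,b\in G$, such that
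\begin{equation}\label{e:sym}
\HH(a\mid\Omega)=\HH(b\mid\Omega)=\HH(a+b\mid\Omega)=:\eta.
\end{equation}
We then put $\gamma=\II(a;b\mid\Omega)$ and $B=(a\mid a+b,\Omega)$. By~\eqref{e:sym},
\begin{equation}\label{e:hB}
h(B)=\HH(a\mid b,\Omega)=\eta-\gamma.
\end{equation}

\textit{Case 1: $(\mu,\Gamma)=(h,\Sigma)$.} This case follows~\cite{GGMT2}. Let $\ell_1$ be the sum of the coordinates. Let $P$ be the vector of row sums, $Q$ the vector of column sums, and $\Omega$ the total sum. Put $a=\sum_{i,j}iA_{ij}$ and $b=\sum_{i,j}jA_{ij}$. The forms defining $a$, $a+b$, and $\Omega$ are linearly independent, so $B$ is a descendant. Permuting the array by invertible linear maps of the index set $\F_p^2$ gives~\eqref{e:sym}.

The ensemble $\Sigma_pA^u$ is $\ell_u(Q)$ conditioned on all $Y_{iv}$ with $v<u$. For $u\ge2$, these variables determine $P$ and $\ell_1(Q),\dots,\ell_{u-1}(Q)$. Therefore
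\[
\sum_u h(\Sigma_pA^u)\le\HH(\Omega)+\HH(Q\mid P)=\HH(Q)-\II(P;Q\mid\Omega)\le p\,h(\Sigma_pA)-\gamma,
\]
where the last step uses that $a$ is a function of $P$ and $b$ is a function of $Q$. This gives~\eqref{e:split1}. Moreover,
\[
\eta\ge\HH(a\mid P_0+P_1,P_2,\dots,P_{p-1})=\HH(P_1\mid P_0+P_1)=2\phi(p)-\phi(2p).
\]
The bound on $\mu(B)$ follows from~\eqref{e:hB} and Lemma~\ref{l:phi}(2).

\textit{Case 2: $(\mu,\Gamma)=(\hb,\Pi)$.} Choose the basis so that $Y_{iu}=A_{iu}-A_{i0}$ for $u<p$ and $Y_{ip}=A_{i0}$. Define
\[
P=(A_{ij}-A_{i0})_{i,j},\quad Q=(A_{ij}-A_{0j})_{i,j},\quad S=(A_{ij}-A_{i0}-A_{0j}+A_{00})_{i,j}.
\]
Each of $P$ and $Q$ determines $S$. Put $a=A_{10}-A_{00}$, $b=A_{01}-A_{00}$, and $\Omega=(S,P',Q')$, where
\[
P'=(A_{0j}-A_{00}-jb)_j,\qquad Q'=(A_{i0}-A_{00}-ia)_i.
\]
The map $\Omega$ vanishes exactly on the affine arrays $(g_0+ig_1+jg_2)_{i,j}$. The scalar array $(i-j)_{i,j}$ has $a=1$, $a+b=0$, and $\Omega=0$, so $B$ is a descendant. Invertible linear maps of the index set preserve the space of affine arrays. Hence $\HH(A_{ij}-A_{00}\mid\Omega)$ is the same for all $(i,j)\ne(0,0)$. Since $a+b=A_{11}-A_{00}-S_{11}$, this proves~\eqref{e:sym}. As $(b,P')$ is a function of $P$ and $(a,Q')$ is a function of $Q$, the chain rule gives
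\[
\II(P;Q\mid S)\ge\II(P;Q\mid S,P',Q')\ge\gamma.
\]

The ensemble $\Pi_pA^u$ is $Y_{0u}$ conditioned on all $Y_{iu}-Y_{0u}$ and all $Y_{iv}$ with $v<u$. For $u<p$, these variables are functions of $S$ and $Y_{01},\dots,Y_{0,u-1}$. For $u=p$, they carry the same information as $(P,Q)$. Therefore
\[
\sum_u h(\Pi_pA^u)\ge\HH(P\mid S)+\HH(\vec A\mid P,Q)=\II(P;Q\mid S)+\HH(\vec A\mid Q)\ge\gamma+p\,h(\Pi_pA),
\]
which gives~\eqref{e:split1}. Since $(b,\Omega)$ determines $P$, equation~\eqref{e:hB} shows that $h(B)\le\HH(A_{10}-A_{00}\mid P)$. The latter is the entropy of the difference of two independent copies of $\Pi_pA$. Parts (4) and (2) of Lemma~\ref{l:phi} now give $\hb(B)\ge\sigma(A)/p$.

It remains to bound $\dist(B)$ in both cases. We use the entropic Balog--Szemer\'edi--Gowers argument of~\cite{Tao,GGMT1}. Let $z=a+b$, and let $(a',b')$ be a conditionally independent copy of $(a,b)$ given $(z,\Omega)$. Put $w=a-b'=a'-b$. By submodularity,
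\[
\HH(w\mid\Omega)\le\HH(w,a\mid\Omega)+\HH(w,b\mid\Omega)-\HH(w,a,b\mid\Omega).
\]
The first two terms on the right equal $\HH(a,b'\mid\Omega)$ and $\HH(a',b\mid\Omega)$, so each is at most $2\eta$. The third equals $\HH(a,b,b'\mid\Omega)=2(2\eta-\gamma)-\eta$. Thus $\HH(w\mid z,\Omega)\le\eta+2\gamma$. By~\eqref{e:hB}, the average of $\mathrm d[a;b]$ over the values of the side information of $B$ is at most $3\gamma$. Applying Theorem~\ref{t:pfr} for each value gives $\dist(B)\le6b_0\gamma$.
\end{proof}

\begin{lemma}\label{l:round}
There is a constant $b_1$ with the following property. If $\mu(A)\ge2^{-L}d$, then for some $N$ there is an $N$-descendant $B$ of $A$ with
\[
\mu(B)\ge N\mu(A)/L^{b_1}\qquad\text{and}\qquad\dist(B)\le\mu(B)/10.
\]
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{l:phi}(3) and let $\sigma_0=\sigma(\Gamma_kA)$. By concavity,
\[
\sigma_0=p\phi(k)-\phi(pk)\ge2\phi(k)-\phi(2k)\ge\frac{k\mu(A)}{2L}\ge\frac{\mu(\Gamma_kA)}{2L}>0.
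\]
Build a $p$-ary tree with root $\Gamma_kA$ by applying Lemma~\ref{l:split} at every node. Let $\sigma_r$ and $\gamma_r$ be the averages of $\sigma$ and $\gamma$ at depth $r$. By~\eqref{e:split1},
\[
\sigma_{r+1}\ge\sigma_r+\gamma_r/p,\qquad \sigma_r\le p\,\mu(\Gamma_kA)\le2pL\sigma_0.
\]
Put $\kappa=1/(240pb_0)$. These inequalities show that there is a first depth $r$ with $\gamma_r\le\kappa\sigma_r$, and that it satisfies $(1+\kappa/p)^r\le2pL$. Hence $p^r$ is at most a power of $L$ whose exponent depends only on $p$.

At depth $r$, the average of $\sigma-\gamma/(2\kappa)$ is at least $\sigma_0/2$. Some node therefore has $\sigma\ge\sigma_0/2$ and $\gamma\le2\kappa\sigma$. Let $B$ be the ensemble that Lemma~\ref{l:split} attaches to this node. It is an $N$-descendant of $A$ with $N=kp^{r+2}$. By~\eqref{e:split2},
\[
\mu(B)\ge\frac{\sigma}{2p}\ge\frac{N\mu(A)}{8p^{r+3}L},\qquad \dist(B)\le12b_0\kappa\sigma=\frac{\sigma}{20p}\le\frac{\mu(B)}{10}.\qedhere
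\]
\end{proof}

We can now transfer inequalities from subspaces to arbitrary ensembles.

\begin{proposition}\label{p:transfer}
There is a constant $b_2$ such that the following hold for all ensembles $T$ and~$A$.
\begin{enumerate}
\item[(1)] If $\delta(W;T)\ge\frac12\dim W$ for all $W\le G$, and $h(A)\ge2^{-L}d$, then $\delta^*(A;T)\ge h(A)/L^{b_2}$.
\item[(2)] If $\delta(T;W)\ge\frac12\codim W$ for all $W\le G$, and $\hb(A)\ge2^{-L}d$, then $\delta(T;A)\ge\hb(A)/L^{b_2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), take $B=(B\mid\omega)$ from Lemma~\ref{l:round} with $\mu=h$. For every $\omega$ and $W$ we have $\dim W\ge h(B_\omega)-\delta(B_\omega;W)$. Thus Lemma~\ref{l:basic}(3) gives
\[
\delta(B_\omega;T)\ge\delta(W;T)-\delta(W;B_\omega)\ge\tfrac12h(B_\omega)-\delta(B_\omega;W)-\delta(W;B_\omega).
\]
Optimizing over $W$ and averaging, we get $\delta(B;T)\ge\frac25h(B)$. By Lemma~\ref{l:desc}, this implies $\delta^*(A;T)\ge\frac25h(A)/L^{b_1}$.

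For (2), take $B$ from Lemma~\ref{l:round} with $\mu=\hb$. Now $\codim W\ge\hb(B_\omega)-\delta(W;B_\omega)$, so
\[
\delta(T;B_\omega)\ge\delta(T;W)-\delta(B_\omega;W)\ge\tfrac12\hb(B_\omega)-\delta(W;B_\omega)-\delta(B_\omega;W).
\]
As before, we conclude that
\begin{equation}\label{e:star}
\delta^*(T;A)\ge\tfrac25\,\hb(A)/L^{b_1}\qquad\text{whenever }\hb(A)\ge2^{-L}d.
\end{equation}

We still have to replace $\delta^*$ by $\delta$. For $E\subseteq\F_p$, let $\lambda_E(A)=\max_{c\in E}\delta(cT;A)/\hb(A)$. Take $k$ from Lemma~\ref{l:phi}(3), and let $A'$ be the difference of two independent copies of $\Pi_kA$. By Lemma~\ref{l:phi}(4),
\[
\hb(A')\ge k\hb(A)/(2L)\ge2^{-2L}d.
\]
Apply~\eqref{e:shift} to the vector with $k$ entries $c$ followed by $k$ entries $c'$. This gives $\delta((c-c')T;A')\le k\delta(cT;A)+k\delta(c'T;A)$, and hence $\lambda_{E-E}(A')\le4L\lambda_E(A)$.

Start from $E=\{0,1\}$ and repeat this step $p$ times, doubling $L$ each time. Then $E$ becomes all of $\F_p$. With $L'=2^pL$, we obtain an ensemble $A''$ such that $\hb(A'')\ge2^{-L'}d$ and $\lambda_{\F_p}(A'')\le(4L')^p\lambda_{\{0,1\}}(A)$. Applying~\eqref{e:star} to $A''$ and $L'$ proves (2).
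\end{proof}

\begin{theorem}\label{t:sat}
There is a constant $b_3$, depending only on $p$, with the following property. Let $L\ge2$ and $n\le2^L$. If the ensembles $X_1,\dots,X_n$ satisfy
\[
\sum_{i=1}^n h(X_i/W)\ge L^{b_3}\codim W\qquad\text{for all }W\le G,
\]
then $h(X_1+\dots+X_n)\ge(1-2^{-L})d$.
\end{theorem}

\begin{proof}
Write $\Theta=L^{b_2}$, and choose $b_3$ so that $L^{b_3}\ge3p^2\Theta^2L$ for all $L\ge2$. Let $X=(X_\iota\mid\iota)$, where $\iota$ is uniform on $[n]$, and let $\beta=L^{b_3}/n$. Then $h(X/W)\ge\beta\codim W$ for all $W$, and $2^{-L}\le\beta\le1$. Put $k=\lceil2p\Theta/\beta\rceil\le3p\Theta/\beta$ and $T=\Sigma_{pk}X$. We postpone the proof of the following statement.

\begin{claim}\label{cl}
We have $h(T/W)\ge\frac12\codim W$ for all $W\le G$.
\end{claim}

Let $\varepsilon=\beta/(3p^2\Theta^2)$, so that $\varepsilon\le1$ and $\varepsilon n\ge L$. Lemma~\ref{l:basic}(2), Claim~\ref{cl}, and Proposition~\ref{p:transfer}(2) give
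\begin{equation}\label{e:expand}
\delta(X;A)\ge\frac{\delta(T;A)}{pk}\ge\varepsilon\,\hb(A)\qquad\text{whenever }\hb(A)\ge2^{-L}d.
\end{equation}
For $S\subseteq[n]$ write $X_S=\sum_{i\in S}X_i$. Let $A_r=(X_S\mid S)$, where $S$ is a uniformly random $r$-subset, and let $g(r)=\hb(A_r)$. For $r\ge1$, choose $S$ and $\iota$ independently. Form $S'$ by deleting $\iota$ from $S$ if $\iota\in S$, and by deleting a uniformly random element otherwise. By symmetry, $(S',\iota)$ is uniform among the pairs with $|S'|=r-1$ and $\iota\notin S'$. Lemma~\ref{l:basic}(1) now yields
\[
0\le\delta(X;A_r)=\mathbb E\,\delta(X_\iota;X_S)\le\mathbb E\,\delta(X_\iota;X_{S'})=g(r-1)-g(r).
\]
Suppose that $g(n)>2^{-L}d$. Then~\eqref{e:expand} applies to every $A_r$, and $g(r-1)\ge(1+\varepsilon)g(r)\ge2^\varepsilon g(r)$. It follows that $d=g(0)\ge2^{\varepsilon n}g(n)>d$, a contradiction.

We now prove Claim~\ref{cl}. Let $W_0$ minimize $h(T/W)+\frac12\dim W$. If the claim fails, then the minimum is less than $d/2$, so $G'=G/W_0$ has dimension $d'\ge1$. Let $X'$ and $T'$ be the images of $X$ and $T$ in $G'$. By minimality, $\delta(W;T')\ge\frac12\dim W$ for all $W\le G'$. Since $h(X')\ge\beta d'\ge2^{-L}d'$, Proposition~\ref{p:transfer}(1) gives $\delta^*(X';T')\ge\beta d'/\Theta$.

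On the other hand, $T'=\Sigma_p\Sigma_kX'$. Inequality~\eqref{e:shift} with $v\in\{0,1\}^p$, followed by Lemma~\ref{l:phi}(1), gives
\[
\delta^*(X';T')\le p\,\delta(X';\Sigma_kX')\le\frac{pd'}{k}\le\frac{\beta d'}{2\Theta}.
\]
This contradiction proves the claim.
\end{proof}

\section{A Multi-Terminal Outer Bound for the Rate Region}\label{s:outer}

The hypothesis of Theorem~\ref{t:sat} does not change when the summands are multiplied by elements of $\F_p^*$. In this section we use this fact to compare terminals that see the same signals with different coefficients. We first prove an entropy inequality and then derive the outer bound from it.

\begin{notation}
We put $e_p=b_3+1$ and $\Lambda_p(n)=(1+\log_2n)^{e_p}$. In particular, $\Lambda_p(1)=1$.
\end{notation}

\begin{proposition}\label{p:ineq}
Let $X_1,\dots,X_n$ be independent random variables in a finite $\F_p$-space $G$, and let $\Delta\ge0$. For each $j$, let $J_j\subseteq[j]$ contain $j$ and omit at most $\Delta$ elements of $[j]$. Let $Y_j=\sum_{i\in J_j}c_{i,j}X_i$, where $c_{i,j}\in\F_p^*$. Then, in any base of logarithms,
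\[
\sum_{j=1}^n\II(X_j;Y_j)\le\big(\Delta+\Lambda_p(n)\big)\log|G|.
\]
\end{proposition}

\begin{proof}
The case $n=1$ is clear, so let $n\ge2$. We work in base $p$ and put $d=\dim G$, $L=1+\log_2n$, and $K=\Delta+1+L^{b_3}$. For $0\le j\le n$ define
\[
\Phi(j)=\min_{W\le G}\Big(K\dim W+\sum_{i\le j}\HH(X_i/W)\Big),
\]
and let $W_j$ attain the minimum. Then $\Phi(0)=0$, $\Phi(n)\le Kd$, and $\Phi(j)\ge\Phi(j-1)+\HH(X_j/W_j)$. Hence
\begin{equation}\label{e:leak}
\sum_{j=1}^n\HH(X_j/W_j)\le Kd.
\end{equation}

Fix $j$ and a linear projection $\rho$ of $G$ onto $W_j$. Consider the ensembles $\tilde X_i=(\rho(X_i)\mid X_i/W_j)$ in the space $W_j$. For every $W\le W_j$, the minimality of $W_j$ gives
\[
\sum_{i\le j}h(\tilde X_i/W)=\sum_{i\le j}\big(\HH(X_i/W)-\HH(X_i/W_j)\big)\ge K\dim(W_j/W).
\]
Each term on the left is at most $\dim(W_j/W)$ and is invariant under nonzero scalars. After at most $\Delta+1$ terms are discarded, we see that the ensembles $c_{i,j}\tilde X_i$, for $i\in J_j\setminus\{j\}$, satisfy the hypothesis of Theorem~\ref{t:sat} in $W_j$. Writing $\Omega=(X_i/W_j)_{i\in[n]}$, we obtain
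\[
\HH(Y_j\mid X_j,\Omega)\ge(1-2^{-L})\dim W_j,
\]
which also holds trivially if $W_j=0$. Since $\HH(Y_j\mid\Omega)\le\dim W_j$, it follows that
\[
\II(X_j;Y_j)\le\II(X_j;\Omega)+\II(X_j;Y_j\mid\Omega)\le\HH(X_j/W_j)+\frac{d}{2n}.
\]
Summing over $j$ and using~\eqref{e:leak} gives the bound $(K+\frac12)d\le(\Delta+L^{b_3+1})d$.
\end{proof}

\begin{remark}
If $\Delta=0$ and all $c_{i,j}$ equal $1$, then the sum in Proposition~\ref{p:ineq} telescopes to $\HH(X_1+\dots+X_n)\le\log|G|$. This is the chain-rule argument behind the acyclic bound in index coding~\cite{BBJK}. The difficulty lies in letting every terminal have its own coefficients, and it arises only for odd $p$.
\end{remark}

\begin{definition}
Let $E=(E_{i,j})_{i,j\in J}$ and $M=(M_{i,j})_{i,j\in J}$ be block matrices over $\F_q$ of the same format. They \textbf{match} at $(i,j)$ if $E_{i,j}=cM_{i,j}$ for some $c\in\F_p^*$. We call $M$ a \textbf{$\Delta$-rescaling} of $E$ if $J$ has a linear order such that, for every $j\in J$, the matrices match at $(j,j)$, and at $(i,j)$ for all but at most $\Delta$ of the indices $i$ that precede $j$. We call $M$ a \textbf{full rescaling} of $E$ if the matrices match everywhere.
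\end{definition}

The following is the main result of the paper.

\begin{theorem}\label{t:main}
Let $\mL=(n,\pmb s,\pmb t,F)$ be a $q$-LMUC, let $\emptyset\ne J\subseteq I\subseteq[n]$, and let $\Delta\ge0$. Partition $I\setminus J$ into possibly empty sets $K_j$, $j\in J$. For $j\in J$, let $P_j$ be a matrix over $\F_q$ whose left kernel is the row space of $F_{K_j,j}$. Then every $\alpha\in\calR(\mL)$ and every $\Delta$-rescaling $M$ of $(F_{i,j}P_j)_{i,j\in J}$ satisfy
\[
\sum_{i\in I}\alpha_i\le\big(\Delta+\Lambda_p(|J|)\big)\rank M+\sum_{k\in I\setminus J}s_k.
\]
\end{theorem}

\begin{remark}
Take $J=\{j\}$, $\Delta=0$, and $M=F_{j,j}P_j$. Then $\Lambda_p(|J|)=1$ and $\rank M=\rank F_{I,j}-\rank F_{I\setminus\{j\},j}$, so we recover~\eqref{e:old} exactly. At the other extreme, $J=I$, every $P_j$ can be taken to be an identity matrix.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
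It suffices to consider the rate $\alpha$ of an unambiguous $m$-code $C$. Let the inputs $x_i$ be independent and uniform on $C_i$. We take entropies to base $q^m$, so that $\HH(x_i)=\alpha_i$.

Let $r=\rank M$, and write $M_{i,j}=U_iV_j$, where $U_i$ has $r$ columns and $V_j$ has $r$ rows. Put $X_i=x_iU_i\in G:=\F_{q^m}^r$. For $j\in J$, let $J_j$ consist of $j$ and of the preceding indices at which the matrices match. Thus $F_{i,j}P_j=c_{i,j}U_iV_j$ for $i\in J_j$, with $c_{i,j}\in\F_p^*$.

Fix $j\in J$ and define
\[
z=\sum_{i\in J_j\setminus\{j\}}x_iF_{i,j},\qquad \nu=\sum_{k\in K_j}x_kF_{k,j},\qquad y=x_jF_{j,j}+z+\nu.
\]
Freezing all remaining sources at fixed codewords shows that $y$ determines $x_j$. Hence $\alpha_j=\HH(y)-\HH(z+\nu)$. With $r_j=\rank F_{K_j,j}$, we have
\begin{align*}
\HH(y)&\le\HH(yP_j)+r_j,\\
\HH(z+\nu)&\ge\HH(zP_j)+\HH(\nu),\\
\HH(\nu)&\ge\sum_{k\in K_j}\alpha_k-\Big(\sum_{k\in K_j}s_k-r_j\Big).
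\end{align*}
The first and third inequalities follow from the sizes of the kernels of $P_j$ and $F_{K_j,j}$; the third is the entropy form of the estimate used in~\cite{KMRS}. The second holds because $(z+\nu)P_j=zP_j$ and $\HH(z+\nu\mid zP_j)\ge\HH(z+\nu\mid z)=\HH(\nu)$. Combining them gives
\[
\alpha_j+\sum_{k\in K_j}(\alpha_k-s_k)\le\HH(yP_j)-\HH(zP_j)=\II(x_j;yP_j).
\]
Now $yP_j=Y_jV_j$, where $Y_j=\sum_{i\in J_j}c_{i,j}X_i$. By data processing, $\II(x_j;yP_j)\le\II(X_j;Y_j)$. We sum over $j\in J$ and apply Proposition~\ref{p:ineq}, with $\log_{q^m}|G|=r$.
\end{proof}

\begin{remark}
By Fano's inequality, the same proof applies to codes with vanishing error probability: the two identities for the rates used above then hold up to $o(1)$ as $m\to\infty$.
\end{remark}

The next two examples compare Theorem~\ref{t:main} with~\eqref{e:old}.

\begin{example}\label{ex:scalar}
Let $\mL$ be a scalar $p$-LMUC whose matrix has nonzero diagonal entries and at most $\Delta<n$ zeros in each column. The all-one matrix is a $\Delta$-rescaling of $F$, so
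\[
\SR(\mL)\le\Delta+(1+\log_2n)^{e_p}.
\]
By Remark~\ref{r:half}, the bound~\eqref{e:old} cannot go below $n/2$. The new bound is optimal for this class up to the additive polylogarithmic term. Indeed, if $F$ has an identity principal submatrix of order $\Delta+1$ and all its other entries equal $1$, then $\SR(\mL)\ge\Delta+1$.
\end{example}

\begin{example}
Let $n=2\ell$ and $s_i=1$ for all $i$. For $j\in[\ell]$ let $t_j=2$ and $t_{\ell+j}=1$. For $i,j\in[\ell]$ put
\[
F_{i,j}=\begin{pmatrix}c_{i,j}&f_{i,j}\end{pmatrix},\qquad F_{\ell+j,j}=\begin{pmatrix}0&1\end{pmatrix},\qquad F_{\ell+j,\ell+j}=\begin{pmatrix}1\end{pmatrix},
\]
with arbitrary $c_{i,j}\in\F_p^*$ and $f_{i,j}\in\F_q$. All other blocks are zero. The point with $\alpha_j=1/2$ and $\alpha_{\ell+j}=1$ for $j\in[\ell]$ satisfies~\eqref{e:old} and has sum $3\ell/2$.

Apply Theorem~\ref{t:main} with $I=[n]$, $J=[\ell]$, $K_j=\{\ell+j\}$, and $P_j=(1\ 0)^\top$. Then $F_{i,j}P_j=c_{i,j}$, so $M$ can be the all-one matrix. Since the last $\ell$ users alone achieve sum rate $\ell$, we obtain $\ell\le\SR(\mL)\le\ell+\Lambda_p(\ell)$. For fixed $p$, the new bound is thus asymptotically sharp.
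\end{example}

\section{The Role of the Prime Field}\label{s:field}

The exponent $e_p$ is large, so Theorem~\ref{t:main} does not show at which number of users the value $n/2$ stops being attainable. In this section we prove an explicit bound for full rescalings and compare it with constructions. For $p\le3$ a full rescaling does not affect unambiguity, since unambiguity depends only on the symmetric sets $C_i-C_i$. The interesting primes here are therefore $p\ge5$.

We use two results on non-empty finite subsets of an abelian group.
\begin{enumerate}
\item[(R)] (Ruzsa~\cite{Ru}.) Given $Z,B_1,\dots,B_h$, there is a non-empty $Z'\subseteq Z$ with
\[
|Z'+B_1+\dots+B_h|\le|Z'|\prod_{i=1}^h\frac{|Z+B_i|}{|Z|}.
\]
\item[(P)] (Petridis~\cite{Pe}.) Given $T$ and $D$, there is a non-empty $T'\subseteq T$ such that, for all $Y$,
\[
|T'+D+Y|\le\frac{|T+D|}{|T|}\,|T'+Y|.
\]
\end{enumerate}

\begin{theorem}\label{t:sqrt}
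Let $\mL$ be a $q$-LMUC, let $I\subseteq[n]$ be non-empty, and let $M$ be a full rescaling of $F_{I,I}$. Then every $\alpha\in\calR(\mL)$ satisfies
\[
\sum_{i\in I}\alpha_i\le\sqrt{2p|I|}\,\rank M.
\]
\end{theorem}

\begin{proof}
After freezing the other sources, we may assume $I=[n]$. Let $r=\rank M$. If $n\le2p$, the result follows from $\alpha_i\le r$, so let $n>2p$. Write $F_{i,j}=c_{i,j}U_iV_j$ as in the previous proof, normalized so that $c_{j,j}=1$.

Let $C$ be an unambiguous $m$-code of rate $\alpha$, translated so that $0\in C_i$ for all $i$. Put $D_i=C_iU_i\subseteq\F_{q^m}^r$ and $D_{i,j}=\{c_{i,j}x\mid x\in D_i\}$. Logarithms are to base $q^m$. For pairwise disjoint sets $\{j\},S,R\subseteq[n]$, let $T=\sum_{i\in S}D_i$ and $Z=\sum_{i\in R}D_{i,j}$. We first show that
\begin{equation}\label{e:pl}
\alpha_j\le\log\frac{|T+D_j|}{|T|}+(p-1)\sum_{i\in S}\log\frac{|Z+D_{i,j}|}{|Z|}.
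\end{equation}
The set $D_i$ is contained in the sum of $p-1$ copies of $D_{i,j}$. By (R), there is therefore a non-empty $Z'\subseteq Z$ such that $\log(|Z'+T|/|Z'|)$ is at most the second term on the right of~\eqref{e:pl}. Unambiguity gives $|D_j+Z'|=|C_j||Z'|$. With $T'$ as in (P),
\[
|C_j||Z'|\le|T'+D_j+Z'|\le\frac{|T+D_j|}{|T|}\,|T+Z'|,
\]
which proves~\eqref{e:pl}.

Let $k=\lceil\sqrt{2n/p}\,\rceil$, so that $2\le k\le n$. Choose $u\in\{0,\dots,k-1\}$ and $v\in\{0,\dots,n-k\}$ uniformly and independently. Then choose $(j,S,R)$ uniformly subject to $|S|=u$ and $|R|=v$. The expectation of the first term in~\eqref{e:pl} telescopes in $u$ and is at most $r/k$. For fixed $j$ and $u$, the expectation of the sum over $S$ telescopes in $v$ and is at most $ur/(n-k+1)$. Hence
\[
\sum_{j=1}^n\alpha_j\le r\left(\frac nk+\frac{k-1}{2}\cdot\frac{(p-1)n}{n-k+1}\right).
\]
Since $k-1\le\sqrt{2n/p}\le n/p$, the last fraction is at most $p$. Each of the two summands in parentheses is thus at most $\sqrt{pn/2}$.
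\end{proof}

The last result collects the consequences for fully connected channels. The construction in part (3) is the familiar digit-separation scheme for channels with integer gains; compare~\cite{EO}.

\begin{theorem}\label{t:dich}
For $n\ge2$, let $\tau(q,n)$ be the largest value of $\SR(\mL)$ over the fully connected scalar $q$-LMUCs with $n$ users.
\begin{enumerate}
\item[(1)] If $q$ is not prime, then $\tau(q,n)=n/2$.
\item[(2)] We have $1\le\tau(p,n)\le\min\{(1+\log_2n)^{e_p},\sqrt{2pn}\}$.
\item[(3)] If $n\le p$, then $\tau(p,n)\ge n\log_p\lfloor\sqrt{p/n}\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (1) is Example~\ref{ex:half}. For the lower bound, pick $\xi\in\F_q\setminus\F_p$, and let $F$ have $\xi$ on the diagonal and $1$ elsewhere. Let $\{1,\theta\}$ be a basis of $\F_{q^2}$ over $\F_q$, and give every user the additive group $V=\{x+x^p\theta\mid x\in\F_q\}$. The interference at every terminal lies in $V$. If $\xi(x+x^p\theta)\in V$, then $\xi x^p=\xi^px^p$, and so $x=0$. Hence this $2$-code is unambiguous, and every user has rate $1/2$.

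The upper bounds in (2) follow from Example~\ref{ex:scalar} and Theorem~\ref{t:sqrt}, with $M$ the all-one matrix. A single active user gives the lower bound.

For (3), we may assume that $w=\lfloor\sqrt{p/n}\rfloor$ is at least $2$. Let $F$ have $nw$ on the diagonal and $1$ elsewhere, and let $C_i=\{0,\dots,w-1\}$. Terminal $j$ receives the integer $nwx_j+\sum_{i\ne j}x_i$, which is less than $nw^2\le p$. Its quotient on division by $nw$ is $x_j$.
\end{proof}

\begin{remark}
The proof of (1) shows that Theorem~\ref{t:main} becomes false if any scalar outside $\F_p$ is allowed in a rescaling. Parts (2) and (3) locate the transition over prime fields. For fixed $\varepsilon>0$ and $n\le p^{1-\varepsilon}$ we have $\tau(p,n)\ge(\varepsilon/2-o(1))n$ as $p\to\infty$, whereas $\tau(p,n)=o(n)$ when $n/p\to\infty$. Adding silent users to the construction in (3) gives $\tau(p,n)\ge\lfloor p/4\rfloor/\log_2p$ for $n\ge p/4$. The factor in Theorem~\ref{t:main} must therefore depend on $p$.
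\end{remark}

\section{Conclusions}

We extended the outer bound of~\cite{KMRS} from one terminal to arbitrarily many. For fully connected scalar channels over a fixed prime field, this lowers the bound on the sum rate from $n/2$ to a power of $\log n$, for all codes and any number of channel uses. Over non-prime fields the value $n/2$ is attained. We did not determine whether the logarithmic factor is necessary: it remains open whether $\tau(p,n)$ is bounded as $n\to\infty$ for a fixed prime $p\ge5$.

\end{document}
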